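\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sq}{\mathcal{S}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Cor}{Corollary}[section]
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{ASQV: Additional sampling at the cost of quadratic variation for multi-objective problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding an approximately Pareto critical point of $q$ non-convex finite sums when the heterogeneity of the data is unknown, differs between the objectives and changes from point to point. We assume a finite optimality gap, a known Lipschitz constant for the component gradients, and a known bound on these gradients at the starting point. We construct a method in which independent additional samples determine the sample sizes. With high probability, every step decreases all the objectives. Up to logarithmic factors, the cost is at most a term proportional to the path length plus the truncated quadratic variation of the centered component gradients along the iterates. Each objective is measured against its own margin of descent, and the bound holds for the best margins in hindsight. It recovers the costs of the norm test and of recursive variance reduction, and can be polynomially smaller than both. We also prove a lower bound for every concave modulus of heterogeneity and every vector of margins in a stated range. On each such class, in high dimension, a randomized method that knows the class can improve on ours by at most a factor $q$ and logarithmic factors.
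\end{abstract}

\section{Introduction}
Consider the multi-objective problem
\begin{equation}\label{mop}
\min_{x\in\R^n} f(x):=(f^1(x),\dots,f^q(x))^T,\qquad f^i(x):=\frac1N\sum_{j=1}^N f^i_j(x),
\end{equation}
where the components $f^i_j$ have $L$-Lipschitz gradients and need not be convex. The aim is to reach a point with $\omega(x)\le\eps$, where $\omega$ is the marginal function of \cite{FS}. With exact gradients this takes $O(L\Delta/\eps^2)$ iterations, where $\Delta$ bounds the amount by which all the objectives can be decreased together. We measure the cost in function evaluations (FEV). One FEV gives access to one component $f_j^i$ and its derivatives at one point.

Additional sampling \cite{ASNTR} uses a small independent sample to decide whether the working sample is large enough. Krklec Jerinki\'c, Rute\v si\'c and Trombini \cite{ASMOP} apply this idea to \eqref{mop}. Their method, ASMOP, keeps one sample size per objective, so that homogeneous objectives may stay with mini-batches while heterogeneous ones move towards the full sample. They prove almost sure convergence in either scenario. Their analysis does not tell which scenario occurs on a given problem, or what the method costs. This leaves open the question that motivates the approach. What must one pay for the heterogeneity of each objective, and can cheap additional samples achieve that price when the heterogeneity is unknown?

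Two partial answers are well known. The norm test \cite{BCNW} takes a sample proportional to the variance at the current point, so it pays the \emph{sum of the variances} along the iterates. Recursive variance reduction \cite{SPIDER,PAGE} samples the change of the gradient between consecutive iterates, so it pays for the \emph{sum of the changes}. It costs $O(N+\sqrt N L\Delta/\eps^2)$ in the worst case, and less if the Hessians of the components are known to be similar \cite{TSBR}. The worst-case rate is optimal even when every component is smooth \cite{PTJ}, and a multi-objective version is given in \cite{STIM}. Methods that adapt to global smoothness and noise conditions appear in \cite{Ada,JWY}. Separate sample sizes for the objectives are also studied in \cite{PerObj}.

In this work we bound the cost by a smaller quantity, a \emph{quadratic variation}. Let $\sigma_i(x,y)^2$ be the variance over $j$ of $\nabla f^i_j(x)-\nabla f^i_j(y)$. Our method, ASQV, needs $L$ and a bound $G$ on the component gradients at $x_0$, but no information on $\sigma_i$ or $\Delta$. Theorem \ref{main} shows that, with high probability and up to logarithmic factors, it spends at most
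\begin{equation}\label{intro}
\frac G\eps+\frac{L\Delta}{\eps^2}+\max_{k_0<k_1<\dots<k_p}\ \sum_{l=1}^p\min\Big\{N,\frac{\sigma_i(x_{k_{l-1}},x_{k_l})^2}{\eps^2}\Big\}
\end{equation}
FEV on objective $i$. The maximum is over subsequences of the iterates, preceded by a fictitious point at which all the gradients vanish. The additional samples are covered by the first two terms, whatever the data. In the bound for the total cost, the tolerance $\eps$ of objective $i$ can be increased by the rate at which $f^i$ decreases along a common descent direction. These directions may be chosen after the run. Thus an objective is cheap wherever it is homogeneous, and also wherever it does not obstruct the others.

Theorem \ref{lower} is a converse. Prescribe for each objective a concave modulus that bounds $\sigma_i(x,y)$ in terms of $\|x-y\|$, and a margin of descent in the range stated there. If the dimension is unrestricted, none of the $q$ terms of the resulting upper bound can be reduced by more than logarithmic factors, even by a method designed for this class. For fixed $q$, one method is therefore nearly optimal on all these classes at once. We are not aware of an earlier bound of the form \eqref{intro}, even for $q=1$.

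Several ingredients are known. Choosing a sample size from a preliminary sample goes back to Stein \cite{Stein}, and our rule is a vector version of the one in \cite{DKLR}. Corrections on nested scales are used in multilevel Monte Carlo \cite{Giles} and in nested and tree-based variance reduction \cite{SNVRG,ABG}. Margins play the role that gaps play in best arm identification \cite{EMM}. The lower bound uses the chain technique of \cite{CDHS} and a smooth indicator of progress as in \cite{ACD}. Like \cite{PTJ}, it spreads each hidden direction over many components. What we add is the pathwise bound, the rule that divides the work among the objectives, and the matching lower bounds.

Section 2 collects the definitions and Section 3 describes the method. Its convergence and cost are analyzed in Section 4. The lower bound is proved in Section 5, and Section 6 concludes.

\section{Preliminaries}
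Let $\Sq$ be the unit simplex in $\R^q$, and put $f_\lambda:=\sum_i\lambda_if^i$ for $\lambda\in\Sq$. For any vectors $g^i$ and numbers $e^i$, the minimax theorem gives
\begin{equation}\label{dual}
\max_{\|d\|\le1}\min_i\big(-\langle g^i,d\rangle-e^i\big)=\min_{\lambda\in\Sq}\Big(\Big\|\sum_i\lambda_ig^i\Big\|-\sum_i\lambda_ie^i\Big).
\end{equation}
In particular, the marginal function can be written as
$$\omega(x):=-\min_{\|d\|\le1}\max_i\langle\nabla f^i(x),d\rangle=\min_{\lambda\in\Sq}\|\nabla f_\lambda(x)\|.$$
Its zeros are the Pareto critical points \cite{FS}. We fix a tolerance $\eps>0$.

\begin{definition}
The heterogeneity of objective $i$ at $x$, and between $x$ and $y$, is given by
\begin{align*}
\sigma_i(x)^2&:=\frac1N\sum_{j=1}^N\|\nabla f^i_j(x)-\nabla f^i(x)\|^2,\\
\sigma_i(x,y)^2&:=\frac1N\sum_{j=1}^N\big\|\nabla f^i_j(x)-\nabla f^i_j(y)-\nabla f^i(x)+\nabla f^i(y)\big\|^2.
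\end{align*}
\end{definition}
\noindent We adjoin a fictitious point $x_{-1}$ at which all the gradients are zero. Then $\sigma_i(x_{-1},x)=\sigma_i(x)$ and $\omega(x_{-1})=0$. The function $\sigma_i(\cdot,\cdot)$ satisfies the triangle inequality.

\begin{definition}
A vector $m=(m^1,\dots,m^q)$ with positive entries is a \emph{margin} at $x$ if
\begin{equation}\label{margin}
\sum_i\lambda_im^i\le\eps+\|\nabla f_\lambda(x)\|\quad\text{for all }\lambda\in\Sq.
\end{equation}
\end{definition}
\noindent By \eqref{dual}, this means that some $d$ with $\|d\|\le1$ satisfies $m^i\le\eps-\langle\nabla f^i(x),d\rangle$ for all $i$. The \emph{uniform margin} $m^i=\eps+\omega(x)$ is always available. An objective that decreases quickly along a common descent direction can be given a much larger entry.

We will use Bernstein's inequality for vectors.
\begin{lemma}\label{pin}\cite{Pinelis}
Let $\xi_1,\dots,\xi_M$ be independent random vectors in $\R^n$ with mean zero, $\|\xi_l\|\le B$ and $\mathbb E\|\xi_l\|^2\le\sigma^2$. Then, for $\eta>0$,
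$$P\Big(\Big\|\frac1M\sum_l\xi_l\Big\|\ge\eta\Big)\le2\exp\Big(-\frac{M\eta^2}{2\sigma^2+2B\eta/3}\Big).$$
\end{lemma}
\noindent All the constants hidden in $O(\cdot)$ are absolute.

\section{Algorithm}
The method has three layers. The first estimates the mean of vectors $Y_1,\dots,Y_N$ of norm at most $R$, with accuracy $\eta$ and confidence parameter $\alpha$. Indices are drawn uniformly and independently, with replacement.

\medskip\noindent{\bf Procedure 1.} \textit{(Mean estimate)}
\begin{itemize}
\item[(i)] {\it Additional sample.} Draw $D=\lceil4\alpha R/\eta\rceil$ pairs $(j,j')$. Let $v$ be the average of $\frac12\|Y_j-Y_{j'}\|^2$ over these pairs.
\item[(ii)] {\it Working sample.} Draw $M=\lceil4\alpha(v+R\eta)/\eta^2\rceil$ new indices and return the average of the corresponding $Y_j$.
\end{itemize}
If $2D\ge N$ in (i), or $M\ge N$ in (ii), return the exact mean instead of drawing that sample.

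\medskip
The second layer applies this procedure to differences of gradients. Let $s_k$ be the sum of the radii of the first $k$ steps, and put $s_{-1}:=-G/L$. For each objective $i$ and each \emph{level} $\tau\in\{2^r\eps:r\in\mathbb Z\}$ we keep a list of \emph{tasks}, initially empty. The tasks of a list are numbered $t=1,2,\dots$, and each is finished before the next is opened. Denote by $b_t$ the iteration at which task $t$ is opened, and put $b_0:=-1$ and $\hat g_0:=0$. Let $h(t)$ be the number of binary digits of $t$, and let $t^-$ be obtained from $t$ by setting its lowest nonzero binary digit to zero. Task $t$ runs Procedure 1 with
\begin{equation}\label{task}
Y_j=\nabla f^i_j(x_{b_t})-\nabla f^i_j(x_{b_{t^-}}),\qquad R=L(s_{b_t}-s_{b_{t^-}}),\qquad\eta=\frac{\tau}{h(t)}.
\end{equation}
If it is the $u$-th task opened in the whole run, it uses $\alpha=\ln(4u(u+1)/\beta)$. Its result $\hat g_t$ is $\hat g_{t^-}$ plus the output of the procedure.

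Tasks can be suspended. Each has a real-valued \emph{credit}, initially zero, and performs its next FEV whenever the credit reaches the next positive integer. The third layer distributes the credit. It maintains an estimate $g^i$ of $\nabla f^i(x_k)$ and an error bound $e^i$ for each objective.

\medskip\noindent{\bf Algorithm 1.} \textit{(ASQV)}
\begin{itemize}
\item[Step 0.] {\it Initialization.}\\
Given $x_0$, $L,G,\eps>0$ and $\beta\in(0,1)$, set $k=0$, $s_0=0$, and $g^i=0$, $e^i=G$ for all $i$.
\item[Step 1.] {\it Model.}\\
Compute the value $\hat\omega$ of \eqref{dual}, a maximizer $d$ and a minimizer $\lambda$. Set $\bar e=\sum_i\lambda_ie^i$.
\item[Step 2.] {\it Iterate update.}\\
If $\hat\omega\ge\eps/2$, choose a radius $\delta_k\in[\eps/(2L),\hat\omega/L]$ and set $x_{k+1}=x_k+\delta_kd$, $s_{k+1}=s_k+\delta_k$. In that case add $L\delta_k$ to every $e^i$, increase $k$ by one and go to Step 1.
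\item[Step 3.] {\it Stopping test.}\\
If $\bar e\le\eps/4$, return $x_k$.
\item[Step 4.] {\it Sample update.}\\
Let $\mathcal A=\{i:\lambda_i>0,\ e^i\ge\bar e/2\}$. For $i\in\mathcal A$, let $\tau_i$ be the level with $2\tau_i\le e^i<4\tau_i$. Select the unfinished task of the list $(i,\tau_i)$, opening a new one if there is none. Increase the credits of the selected tasks at the rates $\lambda_ie^i/\bar e$ until one of them finishes.
\item[Step 5.] {\it Estimate update.}\\
For each task that has just finished, say task $t$ of the list $(i,\tau)$, put $e'=\tau+L(s_k-s_{b_t})$. If $e'<e^i$, set $g^i=\hat g_t$ and $e^i=e'$. Go to Step 1.
\end{itemize}

Step 1 is a linear trust region subproblem in which each objective is penalized by its own uncertainty. It requires no FEV. Sampling takes place only if the model certifies neither descent nor criticality. The dual solution then shows how much each objective contributes to the uncertainty, and Step 4 divides the work in these proportions. A suspended task keeps its points \eqref{task} when the iterate moves, so its work is not discarded.

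The additional sample is linear in $R/\eta$, and is in general too small to reveal rare components. However, components that it is likely to miss are too rare to move the mean by more than about $\eta$. Since $R$ is proportional to the distance traveled, large additional samples are seldom needed.

\section{Convergence analysis}
We make the following assumptions.

\begin{assumption}\label{A1}
Every $f^i_j$ has an $L$-Lipschitz gradient, and $\|\nabla f^i_j(x_0)\|\le G$.
\end{assumption}

\begin{assumption}\label{A2}
There is $\Delta>0$ such that $\min_i\big(f^i(x_0)-f^i(x)\big)\le\Delta$ for all $x\in\R^n$.
\end{assumption}
\noindent Both hold in the setting of \cite{ASMOP}, where the components are bounded from below and have bounded Hessians. If no bound $G$ is known, one pass through the data provides it. Assumption \ref{A1} implies that the vectors in \eqref{task} satisfy $\|Y_j\|\le R$, also when $t^-=0$. We write
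$$\LL:=\ln\Big(\frac q\beta\Big(3+\frac G\eps+\frac{L\Delta}{\eps^2}\Big)\Big).$$

We begin with a single task. Each $Y_j$ costs at most two FEV.

\begin{lemma}\label{mean}
Let $\|Y_j\|\le R$ for all $j$, and let $\bar Y$ and $\sigma^2$ be the mean and the variance of these vectors. Suppose that $R\ge\eta$ and $\alpha\ge1$. With probability at least $1-4e^{-\alpha}$, Procedure 1 returns a vector within $\eta$ of $\bar Y$ and uses at most
$$40\,\alpha\min\{N,\ R/\eta+\sigma^2/\eta^2\}\quad\text{FEV}.$$
\end{lemma}
\begin{proof}
We have $2D\le2+8\alpha R/\eta$, which settles the case $2D\ge N$. Suppose that $2D<N$. The variable $X=\|Y_j-Y_{j'}\|^2/(4R^2)$ lies in $[0,1]$ and has mean $\sigma^2/(2R^2)$. By convexity, $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Since $Dv/(2R^2)$ is a sum of $D$ independent copies of $X$, Markov's inequality gives
$$P(v>2\sigma^2+R\eta)\le e^{-D\eta/(2R)},\qquad P(\sigma^2>2v+R\eta)\le e^{-D\eta/(4R)}.$$
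Both probabilities are at most $e^{-\alpha}$. Condition on an additional sample for which neither event occurs. Then $2\sigma^2+4R\eta/3\le4(v+R\eta)$. By Lemma \ref{pin} with $B=2R$, the error exceeds $\eta$ with probability at most $2e^{-\alpha}$. Moreover, $M\le1+8\alpha(R/\eta+\sigma^2/\eta^2)$. The procedure evaluates at most $\min\{2N,2D+M\}$ vectors, and $2D+M\le19\alpha(R/\eta+\sigma^2/\eta^2)$.
\end{proof}

The next lemma holds for every outcome of the sampling.

\begin{lemma}\label{space}
Every task $t$ of a list $(i,\tau)$ satisfies $L(s_{b_t}-s_{b_{t-1}})\ge\tau$. In particular, $b_{t-1}<b_t$ and $R\ge\eta$ in \eqref{task}. Furthermore, $\eps/16\le\tau\le G+Ls_{b_t}$.
\end{lemma}
\begin{proof}
The quantity $e^i-Ls_k$ never increases. Hence, once task $t-1$ is finished, Step 5 guarantees $e^i\le\tau+L(s_k-s_{b_{t-1}})$ for the rest of the run. For $t=1$ the same inequality follows from $e^i\le G+Ls_k=L(s_k-s_{-1})$. Task $t$ is opened only when $e^i\ge2\tau$, which proves the first claim and the upper bound on $\tau$. At that moment $4\tau>e^i\ge\bar e/2>\eps/8$. Since $\tau/\eps$ is a power of two, $\tau\ge\eps/16$.
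\end{proof}

We may suppose that all the random indices of a task are drawn when it is opened. Its output and its \emph{full cost} are then defined even if it is never finished. Let $\mathcal E$ be the event that both conclusions of Lemma \ref{mean} hold for every opened task. The data \eqref{task} are determined by the indices drawn earlier, so
$$P(\mathcal E)\ge1-\sum_{u\ge1}\frac{\beta}{u(u+1)}=1-\beta.$$

\begin{lemma}\label{descent}
Suppose that Assumptions \ref{A1}--\ref{A2} hold. On $\mathcal E$ we always have $\|g^i-\nabla f^i(x_k)\|\le e^i$, and every step satisfies
\begin{equation}\label{dec}
f^i(x_{k+1})\le f^i(x_k)-\eps\delta_k/4,\qquad i=1,\dots,q.
\end{equation}
The algorithm stops at an iteration $K\le8L\Delta/\eps^2$ with $s_K\le4\Delta/\eps$ and $\omega(x_K)\le\eps$. It uses $O(\LL)$ levels, and every task has $h(t)=O(\LL)$ and $\alpha=O(\LL)$.
\end{lemma}
\begin{proof}
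The vector $\hat g_t$ is the sum of the outputs of the tasks $t,t^-,(t^-)^-,\dots$, whose exact means add up to $\nabla f^i(x_{b_t})$. There are at most $h(t)$ such tasks, and all their numbers have $h(t)$ digits. Thus $\|\hat g_t-\nabla f^i(x_{b_t})\|\le\tau$. Since $\nabla f^i$ is $L$-Lipschitz, Steps 2 and 5 preserve the inequality $\|g^i-\nabla f^i(x_k)\|\le e^i$, which holds at Step 0.

At Step 2 we therefore have $\langle\nabla f^i(x_k),d\rangle\le\langle g^i,d\rangle+e^i\le-\hat\omega$, and
$$f^i(x_{k+1})-f^i(x_k)\le-\delta_k\hat\omega+L\delta_k^2/2\le-\delta_k\hat\omega/2\le-\eps\delta_k/4.$$
Summing and using Assumption \ref{A2} gives $s_k\le4\Delta/\eps$, hence $k\le8L\Delta/\eps^2$. By Lemma \ref{space}, only $O(\LL)$ levels occur and each list has at most $1+8L\Delta/\eps^2$ tasks. This gives the bounds on $h(t)$ and $\alpha$. Every execution of Step 4 finishes a task, so the algorithm stops. Finally, whenever Step 3 is reached,
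\begin{equation}\label{step3}
\omega(x_k)\le\|\nabla f_\lambda(x_k)\|\le\Big\|\sum_i\lambda_ig^i\Big\|+\bar e=\hat\omega+2\bar e<\eps/2+2\bar e.
\end{equation}
The right-hand side is at most $\eps$ at termination.
\end{proof}

We now define the quantity that controls the cost. Let ${\bf m}=(m_0,\dots,m_K)$, where $m_k$ is a margin at $x_k$. For $-1\le a<k\le K$ put
\begin{equation}\label{cik}
c_i(a,k):=\min\Big\{N,\ \frac{L(s_k-s_a)}{m^i_k+\omega(x_a)}+\frac{\sigma_i(x_a,x_k)^2}{(m^i_k+\omega(x_a))^2}\Big\},
\end{equation}
and $c_i(k,k):=0$. The \emph{variation} of objective $i$ is
$$V_i({\bf m}):=\max_{-1\le k_0<\dots<k_p\le K}\ \sum_{l=1}^pc_i(k_{l-1},k_l).$$
Since $c_i\ge0$, the sum of $c_i(a,k)$ over any family of intervals $[a,k]$ with disjoint interiors is at most $V_i({\bf m})$. We write $V_i^*$ for the variation with the uniform margins $m^i_k=\eps+\omega(x_k)$. It is bounded by \eqref{intro}.

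Fix an outcome in $\mathcal E$ and a sequence ${\bf m}$. Call a task of objective $i$, selected at Step 4 of iteration $k$, \emph{useful} at that moment if $m^i_k\le32e^i$. The algorithm cannot recognize useful tasks, but it always gives them a fixed share of the credit.

\begin{lemma}\label{share}
In every execution of Step 4, the useful tasks receive at least a quarter of the credit. Moreover, $\eps+\omega(x_k)\le16e^i$ for all $i\in\mathcal A$.
\end{lemma}
\begin{proof}
At Step 4 we have $\eps<4\bar e$, so \eqref{step3} gives $\eps+\|\nabla f_\lambda(x_k)\|\le8\bar e$. This implies the second claim, because $\bar e\le2e^i$ on $\mathcal A$. By \eqref{margin}, it also implies $\sum_i\lambda_im^i_k\le8\bar e$. Therefore
$$\sum_{i:\,m^i_k>32e^i}\lambda_ie^i\le\frac{\bar e}4,\qquad\sum_{i\notin\mathcal A}\lambda_ie^i\le\frac{\bar e}2.$$
The rates of the useful tasks add up to at least $1/4$, and all the rates to at most $1$.
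\end{proof}

Call a task \emph{marked} if it is useful at least once.

\begin{lemma}\label{marked}
The full costs of the marked tasks of objective $i$ add up to $O(\LL^5V_i({\bf m}))$.
\end{lemma}
\begin{proof}
Let task $t$ of the list $(i,\tau)$ be useful at iteration $k_t$, and write $a=b_{t^-}$ and $b=b_t$. Then $a<b\le k_t$, and $k_t\le b_{t+1}$ if task $t+1$ exists. We have $e^i<4\tau$ whenever a task of this list is selected. Hence $m^i_{k_t}\le128\tau$. By Lemma \ref{share}, applied when tasks $t^-$ and $t$ were opened, $\omega(x_a)$ and $\omega(x_b)$ are at most $64\tau$. This is also true if $a=-1$. So both $m^i_{k_t}+\omega(x_a)$ and $m^i_{k_t}+\omega(x_b)$ are at most $192\tau$. Furthermore,
$$s_b-s_a\le s_{k_t}-s_a,\qquad\sigma_i(x_a,x_b)^2\le2\sigma_i(x_a,x_{k_t})^2+2\sigma_i(x_b,x_{k_t})^2.$$
By Lemmas \ref{mean} and \ref{descent}, the full cost of the task is at most
$$40\,\alpha\,h(t)^2\min\Big\{N,\frac{L(s_b-s_a)}\tau+\frac{\sigma_i(x_a,x_b)^2}{\tau^2}\Big\}=O(\LL^3)\big(c_i(a,k_t)+c_i(b,k_t)\big).$$

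Now group the marked tasks by the level $\tau$ and by the value $t-t^-=2^r$. There are $O(\LL^2)$ groups. The numbers in one group are odd multiples of $2^r$. If $t<\tilde t$ are two of them, then $\tilde t^-\ge t+1$, so $k_t\le b_{\tilde t^-}$. Thus the intervals $[b_{t^-},k_t]$ of one group have disjoint interiors, and so do their subintervals $[b_t,k_t]$. Each group therefore costs $O(\LL^3V_i({\bf m}))$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1}--\ref{A2} hold. With probability at least $1-\beta$, all of the following statements are true for ASQV.
\begin{itemize}
\item[a)] Every step decreases every objective, and the algorithm returns a point with $\omega(x_K)\le\eps$ after $K\le8L\Delta/\eps^2$ steps.
\item[b)] The number of FEV spent on objective $i$ is $O(\LL^5V_i^*)$.
\item[c)] The total number of FEV is
$$O\Big(\LL^5\,\inf_{\bf m}\sum_{i=1}^qV_i({\bf m})\Big),$$
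where the infimum is over all sequences of margins at $x_0,\dots,x_K$.
\item[d)] The additional samples of each objective take $O\big(\LL^3(G/\eps+L\Delta/\eps^2)\big)$ FEV.
\end{itemize}
\end{theorem}
\begin{proof}
Fix an outcome in $\mathcal E$. Part a) is Lemma \ref{descent}. For the uniform margins, Lemma \ref{share} shows that every task is useful when it is opened. So b) follows from Lemma \ref{marked}.

For c), take any ${\bf m}$. The number of FEV is at most the total credit. By Lemma \ref{share}, the total credit is at most four times the credit of the marked tasks. The credit of a task never exceeds its full cost, so Lemma \ref{marked} applies. The argument is deterministic on $\mathcal E$, and hence holds for all ${\bf m}$ at once.

For d), the additional sample of a task takes at most $4D\le20\alpha h(t)R/\tau$ FEV. For fixed $\tau$ and $t-t^-$, the values of $R$ add up to at most $G+Ls_K\le G+4L\Delta/\eps$. There are $O(\LL)$ values of $t-t^-$, and the sum of $1/\tau$ over the levels is at most $32/\eps$.
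\end{proof}

The first corollary compares the variation with the two classical costs. It also gives a condition for a mini-batch scenario. Let $X_0:=\{x:f^i(x)\le f^i(x_0)\text{ for all }i\}$ and $K_0:=G/\eps+4L\Delta/\eps^2$.

\begin{Cor}\label{compare}
Suppose that Assumptions \ref{A1}--\ref{A2} hold. On $\mathcal E$,
\begin{align}
V_i^*&\le K_0+4\sum_{k=0}^K\min\Big\{N,\frac{\sigma_i(x_k)^2}{(\eps+\omega(x_k))^2}\Big\},\label{nt}\\
V_i^*&\le K_0+N+\frac{\sqrt N}\eps\sum_{k=1}^K\sigma_i(x_{k-1},x_k).\label{vr}
\end{align}
If $\sigma_i(x)\le\varrho\,(\eps+\omega(x))$ on $X_0$, then $V_i^*\le(1+2\varrho)K_0$.
\end{Cor}
\begin{proof}
Along any subsequence, the linear terms in \eqref{cik} add up to at most $K_0$. Their denominator is $w=\eps+\omega(x_k)+\omega(x_a)$. For \eqref{nt}, use $\sigma_i(x_a,x_k)^2\le2\sigma_i(x_a)^2+2\sigma_i(x_k)^2$ and the fact that each iterate is an endpoint of at most two intervals. For \eqref{vr}, bound the term with $a=-1$ by $N$. In the other terms use $\min\{N,z^2\}\le\sqrt Nz$ and the triangle inequality. Under the last hypothesis, $\sigma_i(x_a,x_k)\le2\varrho w$. Since also $\sigma_i(x_a,x_k)\le L(s_k-s_a)$, each quadratic term is at most $2\varrho$ times the linear one.
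\end{proof}

In the last case, the bound on the cost of objective $i$ depends neither on $N$ nor on the heterogeneity of the other objectives. If $N$ exceeds this bound, the full sample of objective $i$ is never used. The dependence on $\varrho$ is linear, whereas the norm test allows samples of order $\varrho^2$.

Next we consider classes of problems. A \emph{modulus} is a concave nondecreasing function $\mu:[0,\infty)\to[0,\infty)$ with $\mu(r)\le Lr$. The last inequality is no restriction, because $\sigma_i(x,y)\le L\|x-y\|$. Given moduli $\mu_i$ and a positive vector $m$, put
\begin{align}
W_i&:=\frac\Delta\eps\Big(\frac L{m^i}+\sup_{0<r\le\Delta/\eps}\frac1r\min\Big\{N,\frac{\mu_i(r)^2}{(m^i)^2}\Big\}\Big),\label{W}\\
W_i^0&:=\min\Big\{N,\frac G{m^i}+\frac{\sigma_i(x_0)^2}{(m^i)^2}\Big\}.\nonumber
\end{align}

\begin{Cor}\label{classes}
Suppose that Assumptions \ref{A1}--\ref{A2} hold and that, for all $x,y\in X_0$,
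\begin{equation}\label{class}
m\text{ is a margin at }x,\qquad\sigma_i(x,y)\le\mu_i(\|x-y\|),\quad i=1,\dots,q.
\end{equation}
With probability at least $1-\beta$, ASQV returns a point with $\omega(x_K)\le\eps$ after $O\big(\LL^5\sum_i(W_i^0+W_i)\big)$ FEV.
\end{Cor}
\begin{proof}
Take $m_k=m$ in Theorem \ref{main} c). For $0<r\le4\Delta/\eps$, the inequality $\mu_i(r)\le4\mu_i(r/4)$ gives
$$\min\{N,\ Lr/m^i+\mu_i(r)^2/(m^i)^2\}\le4r\eps W_i/\Delta.$$
With $r=s_k-s_a$, the terms $c_i(a,k)$ with $a\ge0$ add up to at most $16W_i$ along any subsequence. Since $\sigma_i(x_k)^2\le2\sigma_i(x_0)^2+2\mu_i(s_k)^2$, we also have $c_i(-1,k)\le2W_i^0+32W_i$.
\end{proof}

The vector $m=(\eps,\dots,\eps)$ is a margin at every point. With this choice and $\mu_i(r)=\min\{\zeta_ir,2\bar\sigma_i\}$ we get
$$W_i\le\frac{L\Delta}{\eps^2}+\frac{\zeta_i\Delta}{\eps^2}\min\Big\{\sqrt N,\frac{2\bar\sigma_i}\eps\Big\}.$$
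These are the rates of \cite{SPIDER,PAGE,TSBR}. Here they hold without knowledge of $\zeta_i$ or $\bar\sigma_i$, although under individual rather than mean-square smoothness. Those rates see only the slope and the height of the modulus. For $\mu_i(r)=\min\{Lr,\sqrt{L\eps r}\}$ and $N\le L\Delta/\eps^2$ they give $\sqrt NL\Delta/\eps^2$, while \eqref{W} gives $W_i\le2L\Delta/\eps^2$.

\section{Lower bound}
We now show that each term \eqref{W} is necessary. A method may be randomized and may choose each triple $(l,j,x)$ from all the previous answers. It receives the value and all the derivatives of $f^l_j$ at $x$. It may know all the parameters of the class, and it need not decrease the objectives.

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ with the following property. Let $q,N,L,\Delta,\eps$ and moduli $\mu_1,\dots,\mu_q$ be given, and let
$$m^1=\frac\eps2,\qquad\frac\eps2\le m^l\le\frac{c_0L\Delta}{\sqrt q\,\eps},\quad l=1,\dots,q.$$
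Fix an objective $i$ and any integer $Q$. Consider a method that uses at most $Q$ FEV in total and at most $c_0W_i$ FEV on objective $i$. Then, in some dimension $n$, there is a problem on which its output satisfies $\omega(x)>\eps$ with probability at least $9/10$. This problem satisfies Assumptions \ref{A1}--\ref{A2} with $G=L\Delta/\eps$, condition \eqref{class} on all of $\R^n$, and $W_l^0\le W_l$ for all $l$.
\end{theorem}

\noindent Some restriction like $m^1=\eps/2$ is needed, because every margin at a Pareto critical point has an entry that is at most $\eps$. The notation introduced below is independent of Section 3.

We first construct a scalar function. Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $R\ge1$. The variable $y=(y_1,\dots,y_T)$ consists of $T$ blocks, and $u_t$ is a unit vector in block $t$. Put
$$\nu(y_t):=\sqrt{1+\|y_t\|^2},\qquad\rho(y_t):=\frac{y_t}{\sqrt{1+\|y_t\|^2/R^2}},\qquad z_t:=\langle u_t,y_t\rangle-\frac{\nu(y_t)}8.$$
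The number $z_t$ measures the progress in block $t$. It satisfies $7/8\le\|\nabla z_t\|\le9/8$ and $\|\nabla^2z_t\|\le1/(8\nu(y_t))$. For a constant $\kappa$ chosen below, define
\begin{align*}
U(z)&:=\kappa\int_0^z\Gamma(a)\,\Gamma(4R+1-a)\,da,\\
w_t&:=\Gamma\Big(\frac{z_{t-1}}R-2\Big)\,\Gamma\Big(1-\sum_{r\ge t}\Gamma\Big(\frac{z_r}R-1\Big)\Big),
\end{align*}
where the first factor of $w_1$ is $1$. Finally, for $\xi=(\xi_1,\dots,\xi_T)$, let
$$F_0(y):=\sum_{t=1}^T\big(\nu(y_t)-U(z_t)\big),\qquad E^\xi(y):=-2\sum_{t=1}^Tw_t\,\langle\xi_t,\rho(y_t)\rangle,$$
and $F:=F_0+E^u$. The term $E^u$ starts the motion in the next block, and $F_0$ continues it over a distance of order $R$.

\begin{lemma}\label{geom}
There are absolute constants $\kappa,C_1,C_2,R_0\ge1$ such that the following holds for $R\ge R_0$.
\begin{itemize}
\item[a)] If $\|\xi_t\|\le1$ for all $t$, then $\|\nabla E^\xi\|\le C_1$ and $\|\nabla^2E^\xi\|\le C_1/R$.
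\item[b)] $\nabla F_0(0)=0$, $\|\nabla^2F_0\|\le C_2$ and $F(0)-\inf F\le C_2TR$.
\item[c)] If $z_T<1$, then $\|\nabla F(y)\|\ge1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
a) If $w_t\ne0$, then $z_r<2R$ for all $r\ge t$, and $z_{t-1}>2R$ unless $t=1$. Hence at most one $w_t$ is nonzero at any point. Where $w_t$ vanishes, so do its derivatives. It is therefore enough to bound one term of $E^\xi$.

Regard $w_t$ as a function of $\zeta=z/R$, and let $S=\sum_{r\ge t}\Gamma(\zeta_r-1)$. Only the region $S<1$ matters. Since $\Gamma\ge0$, we have $(\Gamma')^2\le2\|\Gamma''\|_\infty\Gamma$, so $\|\nabla_\zeta S\|^2\le2\|\Gamma''\|_\infty$ in that region. The Hessian of $S$ is diagonal and bounded. Thus the gradient and the Hessian of $w_t$ with respect to $\zeta$ are $O(1)$, whatever the value of $T$. The Jacobian of $y\mapsto z$ has norm at most $9/8$. Also, $\partial w_t/\partial\zeta_r\ne0$ implies $\nu(y_r)\ge z_r>R$, and then $\|\nabla^2z_r\|\le1/R$. The matrices $\nabla^2z_r$ act on different blocks. By the chain rule, $\|\nabla_yw_t\|=O(1/R)$ and $\|\nabla_y^2w_t\|=O(1/R^2)$. The claim follows from $\|\rho\|\le R$, $\|\rho'\|\le1$ and $\|\rho''\|=O(1/R)$. The constant $C_1$ does not depend on $\kappa$, and we set $\kappa:=2(C_1+2)$ and $R_0:=10(8\kappa+12)$.

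b) At the origin $z_t=-1/8$, so $\nabla F_0(0)=0$ and $F(0)=T$. The Hessian of $F_0$ is block diagonal with bounded blocks. Moreover, $F\ge T-T\kappa(4R+1)-2R$.

c) Let $t$ be the smallest index such that $z_r<1$ for all $r\ge t$. Suppose first that $t\ge2$ and $z_{t-1}\le4R$. Then $U'(z_{t-1})=\kappa$, and the gradient of $F$ in block $t-1$ has norm at least $7\kappa/8-1-C_1\ge1$.

Otherwise $w_t=1$ in a neighborhood of $y$. Writing $\nu=\nu(y_t)$, the gradient in block $t$ is
$$g=\frac{y_t}\nu-U'(z_t)\Big(u_t-\frac{y_t}{8\nu}\Big)-2\rho'(y_t)u_t,\qquad0\le U'\le\kappa.$$
The matrix $\rho'(y_t)$ is symmetric. Its smallest eigenvalue is $(1+\|y_t\|^2/R^2)^{-3/2}$, and it multiplies $y_t$ by this number. If $\|y_t\|\le R/10$, then $\langle u_t,g\rangle\le1-2(1.01)^{-3/2}\le-1/2$. If $\|y_t\|>R/10$, we use
$$\frac{\|y_t\|^2}\nu\ge\nu-1,\qquad\Big\langle y_t,u_t-\frac{y_t}{8\nu}\Big\rangle=z_t+\frac1{8\nu}\le2,\qquad\langle u_t,y_t\rangle\le1+\frac\nu8.$$
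They give $\langle y_t,g\rangle\ge3\nu/4-2\kappa-3\ge\nu/2$, so $\|g\|\ge1/2$.
\end{proof}

Next we hide each $u_t$ among the components. Let $1\le P\le N$. Split $\{1,\dots,N\}$ into $P$ groups whose proportions satisfy $\pi_h\ge1/(2P)$. Split each block $y_t$ into $P$ parts $y_{t,h}\in\R^p$. Let $v_{t,h}$ be independent and uniform on $\{\pm p^{-1/2}\}^p$, and regard $v_{t,h}$ as a vector in part $h$ of block $t$. Put
$$u_t:=\frac1{\sqrt P}\sum_{h=1}^Pv_{t,h},\qquad E_j:=E^{\xi}\ \text{ with }\ \xi_t=\frac{v_{t,h}}{\pi_h\sqrt P}\ \text{ for $j$ in group $h$}.$$
Then $\|u_t\|=1$ and $\frac1N\sum_jE_j=E^u$. By Lemma \ref{geom} a),
\begin{equation}\label{Ej}
\|\nabla E_j\|\le2C_1\sqrt P,\qquad\|\nabla^2E_j\|\le2C_1\sqrt P/R.
\end{equation}

\begin{lemma}\label{hide}
Suppose that a method evaluates the functions $F_0,E_1,\dots,E_N$ at most $Q'$ times, and that fewer than $T\lceil P/256\rceil$ of these evaluations concern the $E_j$. Then its output satisfies $z_T<0$ with probability at least $1-(Q'+1)TPe^{-p/512}$.
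\end{lemma}
\begin{proof}
Treat the output as one more query. We simulate the method in phases $t=1,\dots,T$. At the start of phase $t$, exactly the vectors $v_{r,h}$ with $r<t$ have been revealed. An evaluation of $E_j$ reveals $v_{t,h}$, where $h$ is the group of $j$. The phase ends after $\lceil P/256\rceil$ such evaluations. All the answers in phase $t$ are computed as if $z_r<0$ for all $r\ge t$. In that case, near the query point, $U(z_r)=\Gamma(z_r/R-1)=0$ for $r\ge t$ and $w_r=0$ for $r>t$. So the answers depend only on revealed vectors. Given the history of the simulation, the unrevealed vectors remain independent and uniform.

Call a query $y$ \emph{lucky} if $\langle v_{r,h},y_{r,h}\rangle>\|y_{r,h}\|/16$ for some vector that was not revealed before it. By Hoeffding's inequality, this has probability at most $TPe^{-p/512}$. Before a query in phase $t$, fewer than $P/256$ vectors of any block $r\ge t$ have been revealed. If the query is not lucky, the Cauchy--Schwarz inequality shows that the revealed vectors contribute at most $\|y_r\|/16$ to $\langle u_r,y_r\rangle$, and so do the unrevealed ones. Hence $z_r<0$ for all $r\ge t$, and the simulated answer is the true one. If no query is lucky, the simulation coincides with the true run. Phase $T$ is not completed, so the output has $z_T<0$.
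\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $C_3:=\max\{160C_1,80C_2R_0\}$. Consider an integer $P\in[1,N]$ and a length $\bar r$ such that
\begin{equation}\label{choice}
\frac{C_3m^i\sqrt P}L\le\bar r\le\frac\Delta{20C_2\eps},\qquad\text{and either }P=1\text{ or }C_3m^i\sqrt P\le\mu_i(\bar r).
\end{equation}
We first prove a lower bound of order $P\Delta/(\eps\bar r)$, and then choose $P$ and $\bar r$.

{\it Construction.} Put
$$\ell=\frac{40C_2\eps}L,\qquad R=\frac{\bar r}\ell,\qquad T=\Big\lfloor\frac\Delta{20C_2\eps\bar r}\Big\rfloor,\qquad\theta=\frac\eps{2m^i},\qquad A=40C_1\sqrt q\,\max_lm^l.$$
Then $R\ge R_0$, $T\ge1$ and $\theta\le1$. For a function $H$, write $\tilde H(y):=20\eps\ell H(y/\ell)$. The variable is $x=(y,a_2,\dots,a_q)$ with scalar $a_l$, and $x_0=0$. Start from
$$f^1_j=\tilde F_0(y),\qquad f^l_j=Aa_l\quad(l\ge2).$$
Add $\tilde E_j(y)/\theta$ to $f^i_j$. If $i\ge2$, also subtract $\theta Aa_i$ from $f^1_j$.

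{\it Assumptions.} Let $\gamma=C_3m^i\sqrt P/2\le L\bar r/2$. By \eqref{Ej}, the gradient of $\tilde E_j/\theta$ is bounded by $\gamma$, and its Hessian by $\gamma/\bar r\le L/2$. The Hessian of $\tilde F_0$ is bounded by $L/2$. At the origin, all the component gradients are bounded by $\gamma+A$, which is at most $L\Delta/\eps$ if $c_0$ is small. This gives Assumption \ref{A1}. The function $\tilde F$ equals $f^1$ if $i=1$, and $f^1+\theta f^i$ otherwise. Since $\tilde F(0)-\inf\tilde F\le20C_2\eps T\bar r\le\Delta$, Assumption \ref{A2} follows.

{\it Heterogeneity.} Only objective $i$ can be heterogeneous, and only if $P>1$. In that case $2\gamma\le\mu_i(\bar r)$. Since $\mu_i$ is concave and nondecreasing,
$$\sigma_i(x,x')\le2\gamma\min\{1,\|x-x'\|/\bar r\}\le\mu_i(\|x-x'\|).$$
Also $\sigma_i(x_0)\le\gamma\le\mu_i(\Delta/\eps)$. Taking $r=\Delta/\eps$ in \eqref{W} gives $W_l^0\le W_l$ for all $l$.

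{\it Margins.} For $\lambda\in\Sq$, let $\lambda'=(\lambda_2,\dots,\lambda_q)$, with $\lambda_i$ replaced by $\lambda_i-\theta\lambda_1$ if $i\ge2$. The gradient of $f_\lambda$ with respect to $(a_2,\dots,a_q)$ is $A\lambda'$. Since $m^1=\theta m^i=\eps/2$,
$$\sum_l\lambda_lm^l\le\eps+\sqrt q\,\|\lambda'\|\max_lm^l\le\eps+\|\nabla f_\lambda(x)\|.$$
Thus $m$ is a margin at every point.

{\it Criticality.} Suppose that $\|\nabla f_\lambda(x)\|\le\eps$. Then $A\|\lambda'\|\le\eps$. From $1\le2\lambda_1+\sqrt q\|\lambda'\|$ and $A\ge20\sqrt q\,\eps$ we get $\lambda_1\ge1/4$. The gradient of $f_\lambda$ with respect to $y$ is $\lambda_1\nabla\tilde F+\lambda_i'\nabla\tilde E^u/\theta$, where the last term is absent if $i=1$. Since $\|\nabla\tilde E^u\|/\theta\le40C_1m^i\le A$, we obtain $\|\nabla\tilde F(y)\|\le8\eps$. On the other hand, Lemma \ref{geom} c) gives $\|\nabla\tilde F(y)\|\ge10\eps$ whenever $z_T<0$ at $y/\ell$. Hence $\omega(x)>\eps$ at all such points.

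Each FEV can be answered by one evaluation of $F_0$ and, for objective $i$ only, one evaluation of some $E_j$. Apply Lemma \ref{hide} with $Q'=2Q$ and $p$ large enough, and average over the vectors $v_{t,h}$. If the method uses fewer than $T\lceil P/256\rceil$ FEV on objective $i$, there is a choice of these vectors for which it fails with probability at least $9/10$. This threshold is at least $cP\Delta/(\eps\bar r)$ for an absolute constant $c>0$.

{\it Choice of $P$ and $\bar r$.} If $c_0$ is small, then $P=1$ and $\bar r=C_3m^i/L$ satisfy \eqref{choice}. This gives a constant multiple of the first term of \eqref{W}. Now take any $r\in(0,\Delta/\eps]$ and put $\bar r=r/(20C_2)$, so that $\mu_i(\bar r)\ge\mu_i(r)/(20C_2)$. If $\mu_i(\bar r)<C_3m^i$, then $\mu_i(r)\le Lr$ implies
$$\frac{\mu_i(r)^2}{r(m^i)^2}\le20C_2C_3\,\frac L{m^i},$$
and this $r$ is covered by the first term. Otherwise take
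$$P=\min\Big\{N,\Big\lfloor\frac{\mu_i(\bar r)^2}{(C_3m^i)^2}\Big\rfloor\Big\}.$$
Then \eqref{choice} holds, because $\mu_i(\bar r)\le L\bar r$. The ratio $P/\bar r$ is at least a constant multiple of $r^{-1}\min\{N,\mu_i(r)^2/(m^i)^2\}$. Choosing $r$ that attains half of the supremum in \eqref{W}, and taking the better of the two constructions, completes the proof.
\end{proof}

Combining Theorem \ref{lower} with Corollary \ref{classes} gives the following result.

\begin{Cor}
Let the moduli and the vector $m$ be as in Theorem \ref{lower}. Consider the problems, of arbitrary dimension, that satisfy Assumptions \ref{A1}--\ref{A2} with $G=L\Delta/\eps$, condition \eqref{class}, and $W_l^0\le W_l$ for all $l$. The smallest budget of FEV with which a method can reach $\omega(x)\le\eps$ with probability $9/10$ on every such problem lies between
$$\frac{c_0}q\sum_{i=1}^qW_i\qquad\text{and}\qquad O\Big(\LL^5\sum_{i=1}^qW_i\Big),$$
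where $\beta=1/10$. ASQV attains the upper bound without knowing the moduli or the margins.
\end{Cor}

\section{Conclusion}
Under individual smoothness with known bounds $L$ and $G$, additional sampling is enough to adapt to unknown heterogeneity, separately for each objective and locally along the iterates. The additional samples cost $G/\eps+L\Delta/\eps^2$ per objective, up to logarithmic factors. The remaining cost is a truncated quadratic variation, measured against the best margins of descent. For a fixed number of objectives and unrestricted dimension, the resulting bound is optimal up to logarithmic factors on every class covered by Theorem \ref{lower}.

The optimality is over classes of problems. We do not claim that ASQV is the best method on each individual problem, or that the path it follows is the cheapest one. The bounds on the total cost differ by a factor $q$, and we have not tried to reduce the constants or the power of $\LL$. The work of solving \eqref{dual} is not counted, and the practical behavior of the method remains to be tested.

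\begin{thebibliography}{99}
\bibitem{ACD} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, Lower bounds for non-convex stochastic optimization, Math. Program. 199 (2023).
\bibitem{ABG} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart, E. Ullah, Faster rates of convergence to stationary points in differentially private optimization, ICML, 2023.
\bibitem{BCNW} R. H. Byrd, G. M. Chin, J. Nocedal, Y. Wu, Sample size selection in optimization methods for machine learning, Math. Program. 134 (2012).
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020).
\bibitem{DKLR} P. Dagum, R. Karp, M. Luby, S. Ross, An optimal algorithm for Monte Carlo estimation, SIAM J. Comput. 29 (2000).
\bibitem{EMM} E. Even-Dar, S. Mannor, Y. Mansour, Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems, J. Mach. Learn. Res. 7 (2006).
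\bibitem{SPIDER} C. Fang, C. J. Li, Z. Lin, T. Zhang, SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator, NeurIPS, 2018.
\bibitem{FS} J. Fliege, B. F. Svaiter, Steepest descent methods for multicriteria optimization, Math. Methods Oper. Res. 51 (2000).
\bibitem{Giles} M. B. Giles, Multilevel Monte Carlo path simulation, Oper. Res. 56 (2008).
\bibitem{JWY} W. Jiang, Y. Wang, S. Yang, L. Zhang, Z. Li, Adaptive variance reduction across smoothness and noise conditions, arXiv:2610.13799, 2026.
\bibitem{Ada} A. Kavis, S. Skoulakis, K. Antonakopoulos, L. T. Dadi, V. Cevher, Adaptive stochastic variance reduction for non-convex finite-sum minimization, NeurIPS, 2022.
\bibitem{ASNTR} N. Kreji\'c, N. Krklec Jerinki\'c, \'A. Mart\'inez, M. Yousefi, A non-monotone trust-region method with noisy oracles and additional sampling, Comput. Optim. Appl. 89 (2024).
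\bibitem{ASMOP} N. Krklec Jerinki\'c, L. Rute\v si\'c, I. Trombini, ASMOP: Additional sampling stochastic trust region method for multi-objective problems, arXiv:2506.10976, 2025.
\bibitem{PAGE} Z. Li, H. Bao, X. Zhang, P. Richt\'arik, PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization, ICML, 2021.
\bibitem{STIM} Z. Liu et al., STIMULUS: Achieving fast convergence and low sample complexity in stochastic multi-objective learning, UAI, 2025.
\bibitem{PTJ} Y. Peng, Z. Tang, W. Jia, Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness, arXiv:2609.00045, 2026.
\bibitem{Pinelis} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994).
\bibitem{Stein} C. Stein, A two-sample test for a linear hypothesis whose power is independent of the variance, Ann. Math. Statist. 16 (1945).
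\bibitem{TSBR} A. Tyurin, L. Sun, K. Burlachenko, P. Richt\'arik, Sharper rates and flexible framework for nonconvex SGD with client and data sampling, Trans. Mach. Learn. Res., 2023.
\bibitem{SNVRG} D. Zhou, P. Xu, Q. Gu, Stochastic nested variance reduction for nonconvex optimization, J. Mach. Learn. Res. 21 (2020).
\bibitem{PerObj} A per-objective adaptive sampling algorithm for finite-sum multiobjective optimization, arXiv:2612.38561, 2026.
\end{thebibliography}

\end{document}
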